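# Decentralized Federated Learning via Half-Duplex Over-the-Air Computation: Optimal Latency and Code Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lets all devices of a decentralized federated learning (DFL) system perform a gossip step at once, provided that their radios are full-duplex. In the multi-antenna framework of Zhai, Yuan and Wang, the half-duplex fallback multiplies the latency by the number of devices. We ask how much of this loss is necessary, and show that a factor below four suffices for every topology and every mixing matrix. If the support of the mixing matrix is $K$-colorable, half-duplex devices can apply it without misalignment error in $4-2/\lceil K/2\rceil$ times the full-duplex time. They use the same antennas, one transmit beam and one receive beam. The scheme is a linear code, built from exterior algebra, that turns a half-duplex network into a full-duplex network with rescaled links. On a clique of $K$ devices, no one-hop scheme with a fixed schedule is faster, whether analog or digital. The constant four remains optimal in the worst case when relaying is allowed. The code has block length exponential in $K$, and we prove that this length is exactly the minimum for linear single-beam schemes of optimal latency. We also determine the order of the exponent of the power penalty for codes of this kind.

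## I. Introduction

In decentralized federated learning (DFL), devices train a common model without a server. Each device alternates a stochastic gradient step with a gossip step, in which it averages the models of its neighbors using the weights of a mixing matrix [2]. For large models, the gossip step often dominates the training time. Over-the-air computation (AirComp) [3] shortens it by letting the channel add the signals.

Lin, Gong and Huang [4] showed that, with multi-antenna beamforming, all devices of a fully connected network can obtain their sums simultaneously. Zhai, Yuan and Wang [1] extended this design to arbitrary topologies and mixing matrices. Both designs need in-band full-duplex radios, since every device transmits and listens throughout the round. For half-duplex radios, [1] lets the $M$ devices listen one after another, which takes $M$ times as long. This raises the question of the present paper: *how much time does full-duplex operation actually save in a gossip step?*

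Half-duplex DFL has mostly been treated as a scheduling problem. The schemes in [5]–[7] separate conflicting aggregations in time, and recent work still counts slots by the chromatic number of a conflict graph [8]; see [9] for a survey. Their latency grows with the density of the network. Non-coherent schemes [10] avoid this growth, but they apply the weights only in expectation. The best uncoded solution follows from a classical covering result [11]. Color the devices with $K$ colors, and assign pairwise incomparable sets of transmit slots to the colors. By Sperner's theorem, this takes

$$s_K=\min\Big\{s:\tbinom{s}{\lfloor s/2\rfloor}\ge K\Big\}\ge\log_2K \tag{1}$$

slots, which is still unbounded.

Coding suggests that a constant should be possible. In the rapid on-off-division duplex of Guo and Zhang [12], devices follow random on-off masks. With balanced masks, every directed link is active a quarter of the time, and an erasure code fills the gaps. However, their receivers decode each neighbor separately. An AirComp receiver sees only a sum, and it misses a different part of each term. One decoder must therefore undo the erasure patterns of all neighbors at once. The MatDot codes of coded computing [13] can be adapted to this task at a further factor of two (Section V-C). Their approximate version [14] removes that factor only with coefficients that diverge as the error tends to zero.

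In this paper, we show that superposition costs no additional time. Define

$$\rho_K=\frac{K(K-1)}{\lfloor K^2/4\rfloor}=4-\frac{2}{\lceil K/2\rceil}. \tag{2}$$

Our contributions are as follows.

- We construct a linear code with which a $K$-colored half-duplex network behaves as a full-duplex network whose links are multiplied by known nonzero constants. It expands time by the factor $\rho_K$. Hence every mixing matrix that full-duplex beamforming can realize on generic channels can be realized in half-duplex mode with latency below four.
- We prove that $\rho_K$ is optimal among one-hop schemes when the mixing matrix is supported on a graph with clique number and chromatic number $K$. We also prove that relaying cannot improve the universal constant four.
- We determine the minimum block length of a latency-optimal linear scheme, which our code attains. We show that the least attenuation of such a code at latency $\rho$ grows as $K^{\Theta(1/\rho)}$.

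Several ideas come from elsewhere. Wedge products are used to encode disjointness in Lovász's proof of the two-families theorem [15], and they underlie determinant codes for storage [16]. Indexing transmissions by subsets is standard in coded caching [17]. The counting step of our converse is Plotkin's [18]. To our knowledge, the code and the resulting optimal latency are new.

Section II gives the models, and Section III constructs the code. Section IV analyzes the latency. Section V studies block length and power. Section VI lists numerical values, and Section VII concludes.

*Notations:* We write $[M]=\{1,\dots,M\}$. The symbols $(\cdot)^{\mathrm T}$ and $(\cdot)^{\mathrm H}$ denote the transpose and the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. The Kronecker product is $\otimes$, the wedge product is $\wedge$, and $\Lambda^kV$ is the $k$-th exterior power of $V$.

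## II. Learning and Communication Models

### A. Decentralized Federated Learning

The $M$ devices are the vertices of an undirected graph $\mathcal G$ with maximum degree $\Delta$. The neighbor set of device $i$ is $\mathcal M_i$. In each round, device $i$ updates its model by

$$\mathbf x_i\leftarrow\sum_{j=1}^M w_{ij}\mathbf x_j-\lambda\nabla F(\mathbf x_i,\xi_i),$$

where the last term is a stochastic gradient step. The mixing matrix $\mathbf W=(w_{ij})$ is symmetric and doubly stochastic, and it vanishes on pairs of distinct nonadjacent devices. Let $\mathcal G_{\mathbf W}$ be the subgraph of links with $w_{ij}\ne0$. We denote its chromatic number by $\chi$ and its clique number by $\omega\ge2$.

As in [1], each model is packed into $L$ complex symbols. We split them into blocks of $q$ symbols and consider one block $\mathbf r_j\in\mathbb C^q$ per device. Device $i$ must learn

$$\mathbf z_i=\sum_{j\in\mathcal M_i}w_{ij}\mathbf r_j. \tag{3}$$

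We take $q$ to divide $L$. Otherwise, padding multiplies the time by at most $1+q/L$. The variance normalization of [1] can be absorbed into the transmit beamformers, so we omit it.

### B. MIMO Half-Duplex Communication Channel

Each device has $N_{\mathrm T}$ transmit antennas and $N_{\mathrm R}$ receive antennas. The channel from $j$ to $i$ is $\mathbf H_{ij}\in\mathbb C^{N_{\mathrm R}\times N_{\mathrm T}}$. All channels are known and are constant during a round.

A block occupies $n$ channel uses. A schedule, which does not depend on the data, specifies the set $\mathcal P_t$ of devices that transmit in use $t$. These devices observe nothing. Every device $i\notin\mathcal P_t$ observes

$$y_i[t]=\mathbf f_i[t]^{\mathrm H}\Big(\sum_{j\in\mathcal M_i\cap\mathcal P_t}\mathbf H_{ij}\mathbf s_j[t]+\boldsymbol\nu_i[t]\Big). \tag{4}$$

The noise vectors $\boldsymbol\nu_i[t]\sim\mathcal{CN}(0,\sigma^2\mathbf I)$ are independent, and $\mathbb E\|\mathbf s_j[t]\|^2\le P_0$. As in [1], a receiver forms a single beam. Its combiner $\mathbf f_i[t]$ may depend on the channels, but not on the data. The link $j\to i$ is active in the uses

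$$\mathcal S_{ij}=\{t:\ j\in\mathcal P_t,\ i\notin\mathcal P_t\}.$$

A scheme is *one-hop* if $\mathbf s_j[t]$ is a function of $\mathbf r_j$, as in [1], [4]. It uses *relaying* if $\mathbf s_j[t]$ may also depend on earlier observations of device $j$. In both cases, device $i$ computes an estimate $\hat{\mathbf z}_i$ from its own block and its observations. All these functions may be nonlinear.

Fix the channels, $n$, $q$ and the schedule. We call a scheme, which may depend on $\sigma$, *exact* if

$$\mathbb E\|\hat{\mathbf z}_i-\mathbf z_i\|^2=O(\sigma^2)\quad\text{as }\sigma\to0,\ \text{for all } i,$$

when the blocks are independent $\mathcal{CN}(0,\mathbf I_q)$ vectors. Its *latency* is $n/q$. Full-duplex AirComp with aligned beamformers is exact with latency one. The Gaussian law is needed only for the lower bounds.

## III. Proposed Half-Duplex Aggregation Framework

We place a linear encoder before each transmit beamformer and a linear decoder after each combiner. They depend only on the color of the device.

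A *duplexing code* for $K\ge2$ colors consists of sets $\mathcal T_c\subseteq[n]$, encoders $\mathbf A_c\in\mathbb C^{n\times q}$ and decoders $\mathbf B_c\in\mathbb C^{q\times n}$, for $c\in[K]$, with three properties:

- **(C1)** The rows of $\mathbf A_c$ outside $\mathcal T_c$ and the columns of $\mathbf B_c$ inside $\mathcal T_c$ are zero.
- **(C2)** $\|\mathbf A_c\|\le1$ and $\|\mathbf B_c\|\le1$.
- **(C3)** $\mathbf B_c\mathbf A_{c'}=d_{cc'}\mathbf I_q$, where $d_{cc'}\ne0$ for $c\ne c'$.

Property (C1) is the half-duplex constraint, and it forces $d_{cc}=0$. We call $n/q$ the latency of the code and $\kappa=\max_{c\ne c'}|d_{cc'}|^{-2}$ its *attenuation*.

Table I shows a small example, before the rescaling required by (C2). The six uses are labeled by the pairs of colors that transmit in them. For instance, color 4 hears $(y_{12},y_{13},y_{23})$. Colors 1, 2 and 3 contribute $(\beta,\alpha+\beta,0)$, $(-\alpha,0,\alpha+\beta)$ and $(0,-\alpha,-\beta)$, respectively. A single decoder maps each of these to $\pm(\alpha,\beta)$.

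**Table I.** Four colors send a block $(\alpha,\beta)$ in six uses. A dot means that the color listens.

| $c$ | 12 | 13 | 14 | 23 | 24 | 34 | Decoder output | $(d_{c1},\dots,d_{c4})$ |
|---|---|---|---|---|---|---|---|---|
| 1 | $\beta$ | $\alpha+\beta$ | $\alpha-\beta$ | · | · | · | $(y_{23}+y_{24}-y_{34},\ y_{23}-y_{24})$ | $(0,2,-1,1)$ |
| 2 | $-\alpha$ | · | · | $\alpha+\beta$ | $\alpha-\beta$ | · | $(y_{13}+y_{14},\ y_{13}-y_{14}+y_{34})$ | $(2,0,-1,-1)$ |
| 3 | · | $-\alpha$ | · | $-\beta$ | · | $\alpha-\beta$ | $(y_{12}+y_{14},\ y_{12}+y_{24})$ | $(1,-1,0,-1)$ |
| 4 | · | · | $-\alpha$ | · | $-\beta$ | $-\alpha-\beta$ | $(y_{13}-y_{12},\ y_{12}+y_{23})$ | $(1,1,-1,0)$ |

In the general construction, both the encoder and the decoder of color $c$ take a wedge product with the $c$-th basis vector $\mathbf e_c$. The identity $\mathbf e_c\wedge\mathbf e_c=0$ then expresses the half-duplex constraint.

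**Lemma 1.** *For $1\le k\le K-1$, there is a duplexing code with*

$$n=\binom Kk,\qquad q=\binom{K-2}{k-1},\qquad d_{cc'}=\frac2K\sin\frac{\pi(c'-c)}K. \tag{5}$$

*Its latency is $K(K-1)/(k(K-k))$, which equals $\rho_K$ for $k=\lfloor K/2\rfloor$. Its attenuation is at most $K^4/16$.*

*Proof.* Define $\mathbf a,\mathbf b\in\mathbb R^K$ by

$$a_c=\sqrt{2/K}\,\cos(\pi c/K),\qquad b_c=\sqrt{2/K}\,\sin(\pi c/K).$$

These vectors are orthonormal, because the $K$-th roots of unity sum to zero. Let $V$ be their orthogonal complement in $\mathbb C^K$. Identify $\mathbb C^q$ isometrically with $\Lambda^{k-1}V$. Identify $\mathbb C^n$ with $\Lambda^k\mathbb C^K$ through the orthonormal basis $\mathbf e_P=\bigwedge_{c\in P}\mathbf e_c$, with factors in increasing order. The channel uses are thus the $k$-subsets $P$ of $[K]$.

Complete $\mathbf a,\mathbf b$ to an orthonormal basis with vectors of $V$. Wedge products of distinct vectors of this basis form orthonormal bases of the exterior powers. Hence

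$$\mathbf J:\Lambda^{k-1}V\to\Lambda^{k+1}\mathbb C^K,\qquad \mathbf J\mathbf r=\mathbf a\wedge\mathbf b\wedge\mathbf r,$$

is an isometry. Its range is spanned by the basis products that contain both $\mathbf a$ and $\mathbf b$. Set

$$\mathcal T_c=\{P:c\in P\},\qquad \mathbf A_c\mathbf r=\mathbf e_c\wedge\mathbf r,\qquad \mathbf B_c\mathbf y=\mathbf J^{\mathrm H}(\mathbf e_c\wedge\mathbf y). \tag{6}$$

The product $\mathbf e_c\wedge\mathbf e_Q$ is zero if $c\in Q$, and it is $\pm\mathbf e_{Q\cup\{c\}}$ otherwise. So multiplication by $\mathbf e_c$ has norm at most one. Its output is supported on sets that contain $c$, and it ignores the input coordinates at such sets. This proves (C1) and (C2).

For (C3), write $\mathbf e_c=a_c\mathbf a+b_c\mathbf b+\mathbf v_c$ with $\mathbf v_c\in V$. For $\mathbf r\in\Lambda^{k-1}V$, expanding gives

$$\mathbf e_c\wedge\mathbf e_{c'}\wedge\mathbf r=(a_cb_{c'}-a_{c'}b_c)\,\mathbf a\wedge\mathbf b\wedge\mathbf r+\mathbf r',$$

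where every basis product in $\mathbf r'$ contains at most one of $\mathbf a$ and $\mathbf b$. Thus $\mathbf J^{\mathrm H}\mathbf r'=0$, and

$$\mathbf B_c\mathbf A_{c'}=(a_cb_{c'}-a_{c'}b_c)\mathbf I_q.$$

This is (5). Finally, $|d_{cc'}|\ge(2/K)\sin(\pi/K)\ge4/K^2$ for $c\ne c'$. ∎

Let $c(i)$ be the color of device $i$. Algorithm 1 gives the aggregation procedure.

**Algorithm 1: Half-duplex aggregation of one block**

1. Choose beamformers $\mathbf u_i$ and $\mathbf f_i$, fixed for the whole round.
2. In the uses $t\in\mathcal T_{c(i)}$, device $i$ transmits $\mathbf u_i\,(\mathbf A_{c(i)}\mathbf r_i)[t]$ and records $y_i[t]=0$.
3. In the other uses, it records $y_i[t]$ with the combiner $\mathbf f_i$.
4. It outputs $\hat{\mathbf z}_i=\mathbf B_{c(i)}\mathbf y_i$.

By (C1), the decoder ignores the samples that the device could not hear. Therefore (4) and (C3) give

$$\hat{\mathbf z}_i=\sum_{j\in\mathcal M_i}\mathbf f_i^{\mathrm H}\big(d_{c(i)c(j)}\mathbf H_{ij}\big)\mathbf u_j\;\mathbf r_j+\tilde{\boldsymbol\nu}_i. \tag{7}$$

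By (C2), the Gaussian noise $\tilde{\boldsymbol\nu}_i$ has covariance at most $\sigma^2\|\mathbf f_i\|^2\mathbf I_q$, and encoding does not increase the transmitted energy. For white unit-variance symbols, the power in each use is at most $\|\mathbf u_j\|^2$.

Equation (7) is the full-duplex input-output relation for the rescaled channels $d_{c(i)c(j)}\mathbf H_{ij}$. It holds for all beamformers and all antenna numbers. Any full-duplex design method, including that of [1], can be applied to these channels.

## IV. Latency Analysis

### A. Assumptions

The upper bound uses two assumptions. The lower bounds use neither.

**Assumption 1** (Generic fading). The matrices $\mathbf H_{ij}$ of all directed links have a joint probability density.

**Assumption 2** (Full-duplex feasibility). For Lebesgue-almost all channels, there are beamformers with $\mathbf f_i^{\mathrm H}\mathbf H_{ij}\mathbf u_j=w_{ij}$ on every directed link.

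Assumption 1 covers independent Rayleigh fading with arbitrary nonzero path gains. Assumption 2 says that the full-duplex system has enough antennas to realize $\mathbf W$. It holds, for example, if $N_{\mathrm T}\ge\Delta$. In that case one fixes nonzero combiners and solves a linear system for each $\mathbf u_j$, as in the zero-forcing design of [4].

### B. Achievable Latency

**Proposition 1.** *Under Assumptions 1 and 2, there is almost surely an exact one-hop scheme with latency $\rho_\chi<4$. It uses one fixed pair of beamformers per device. For arbitrary inputs, the errors $\hat{\mathbf z}_i-\mathbf z_i$ are zero-mean Gaussian vectors, independent of each other and of the inputs.*

*Proof.* Color $\mathcal G_{\mathbf W}$ properly with $K=\chi$ colors, and use Lemma 1 with $k=\lfloor K/2\rfloor$. Multiply $\mathbf H_{ij}$ by $d_{c(i)c(j)}$ when $c(i)\ne c(j)$, and leave the other channels unchanged. This is an invertible linear map, so the new channels have a joint density. By Assumption 2, they almost surely admit beamformers that realize $\mathbf W$.

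If $c(i)=c(j)$ on a link, then $w_{ij}=0=d_{c(i)c(j)}$. Hence

$$d_{c(i)c(j)}\,\mathbf f_i^{\mathrm H}\mathbf H_{ij}\mathbf u_j=w_{ij}$$

on every link. To meet the power constraint, multiply all $\mathbf u_j$ by a small positive constant and divide all $\mathbf f_i$ by it. Then (7) reads $\hat{\mathbf z}_i=\mathbf z_i+\tilde{\boldsymbol\nu}_i$. ∎

**Remark 1.** The learning algorithm sees the same mixing matrix, and hence the same spectral gap, as in full-duplex mode. Let $\mathbf E$ be the matrix whose columns are the aggregation errors of one round. The two error terms in the convergence bound of [1] satisfy

$$\mathbb E\|\mathbf E\|_F^2=\mathbb E\|\mathbf E\mathbf 1\|^2\le L\sigma^2\sum_i\|\mathbf f_i\|^2.$$

No independence between the local models is required. Section V-B discusses the effect of the attenuation on this noise.

### C. Optimality

The lower bounds rest on the following cut-set inequality.

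**Lemma 2.** *Let $i\ne j$ and $w_{ij}\ne0$. Suppose that the scheme is one-hop, or that $\mathcal G$ has girth greater than $n+1$. For independent $\mathcal{CN}(0,\mathbf I_q)$ blocks,*

$$\mathbb E\|\hat{\mathbf z}_i-\mathbf z_i\|^2\ge q\,w_{ij}^2\Big(1+\frac{\|\mathbf H_{ij}\|^2P_0}{\sigma^2}\Big)^{-|\mathcal S_{ij}|/q}. \tag{8}$$

*In particular, an exact scheme has $|\mathcal S_{ij}|\ge q$.*

*Proof.* See Appendix A. ∎

**Proposition 2.** *Every exact one-hop scheme has latency at least $\rho_\omega$.*

*Proof.* Take a clique of $K=\omega$ devices in $\mathcal G_{\mathbf W}$. Let $k_t$ of them transmit in use $t$. Summing Lemma 2 over the ordered pairs of the clique gives

$$K(K-1)\,q\le\sum_{i\ne j}|\mathcal S_{ij}|=\sum_{t=1}^nk_t(K-k_t)\le n\lfloor K^2/4\rfloor. \tag{9}$$

Hence $n/q\ge\rho_K$. ∎

**Remark 2.** Propositions 1 and 2 determine the optimal one-hop latency whenever $\lceil\omega/2\rceil=\lceil\chi/2\rceil$. This includes all perfect graphs. For a fully connected network with nonzero weights, the optimum is $4-2/\lceil M/2\rceil$. The lower bound allows digital codes, time-varying combiners and a separate transmit stream for each neighbor. None of these improves on Algorithm 1 in these cases.

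Relaying can help on particular instances. For example, a central device can collect and return a global average in two slots. However, it does not lower the worst-case latency.

**Proposition 3.** *For every $\eta>0$ there is a degree $\Delta$ with the following property. For every model length $L$, there is a connected $\Delta$-regular graph with a mixing matrix for which every exact scheme with $q\le L$ has latency at least $4-\eta$, even with relaying.*

*Proof.* We use the graphs of Lubotzky, Phillips and Sarnak [19]. For every prime $p\equiv1\pmod4$, there are connected $(p+1)$-regular graphs of arbitrarily large girth whose smallest adjacency eigenvalue is at least $-2\sqrt p$. Take one with degree $\Delta=p+1$ and girth greater than $4L+1$. Let $\mathbf G$ be its adjacency matrix, and set $\mathbf W=(\mathbf I+\mathbf G)/(\Delta+1)$.

We may assume $n<4q$, so Lemma 2 applies to all $M\Delta$ directed links. Let $\boldsymbol\xi\in\{\pm1\}^M$ indicate the transmitters of one use. The number of directed links active in that use is

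$$\tfrac14\boldsymbol\xi^{\mathrm T}(\Delta\mathbf I-\mathbf G)\boldsymbol\xi\le\tfrac14M(\Delta+2\sqrt\Delta).$$

Thus $M\Delta q\le nM(\Delta+2\sqrt\Delta)/4$, that is, $n/q\ge4/(1+2/\sqrt\Delta)$. This exceeds $4-\eta$ for large $p$. ∎

## V. Block Length and Power Optimization

The code of Lemma 1 has two costs: its length is exponential in $K$, and its attenuation is polynomial in $K$. We now determine how far these can be reduced.

### A. Minimum Block Length at Optimal Latency

Call a scheme *linear single-beam* if

$$\mathbf s_j[t]=\mathbf u_j[t]\,\mathbf g_{j,t}^{\mathrm T}\mathbf r_j,\qquad \hat{\mathbf z}_i=\sum_{t:\,i\notin\mathcal P_t}\mathbf h_{i,t}\,y_i[t]$$

for some vectors $\mathbf g_{j,t},\mathbf h_{i,t}\in\mathbb C^q$, and if $\hat{\mathbf z}_i=\mathbf z_i$ in the absence of noise. The beamformers may change in every use, so this class is broader than Algorithm 1.

**Proposition 4.** *Suppose that $\mathcal G_{\mathbf W}$ contains a clique of $K\ge2$ devices. Every linear single-beam scheme with latency $\rho_K$ has*

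$$n\ge\binom K{\lfloor K/2\rfloor}.$$

*Proof.* See Appendix B. ∎

The code of Lemma 1 has exactly this length. A comparable exponential requirement is known for minimum-storage regenerating codes [20].

### B. Attenuation Versus Latency

The attenuation bounds the power penalty of a code. To see this, take i.i.d. Rayleigh fading, $N_{\mathrm T}\ge\Delta$ and fixed unit combiners. By unitary invariance, the norm of the minimum-norm zero-forcing precoder equals the norm of its target vector times a random factor whose law does not depend on the target. The code replaces each nonzero target $w_{ij}$ by $w_{ij}/d_{c(i)c(j)}$. So the power needed for a given noise level is stochastically dominated by $\kappa$ times the full-duplex power.

**Proposition 5.** *Let $K\ge2$.*

1. *Every duplexing code for $K$ colors with latency $\rho$ has $\kappa\ge K^{1/\rho}/9$.*
2. *For every integer $m\ge1$, there is a duplexing code for $K$ colors with*

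$$\rho<16m,\qquad \kappa\le m^2K^{8/m},\qquad n\le m\,4^{\lceil K^{1/m}\rceil}.$$

*Proof.* See Appendix C. ∎

Thus, for a fixed latency budget $\rho\ge4$ and $K\to\infty$, the least attenuation is $K^{\Theta(1/\rho)}$. Lemma 1 supplies the upper bound for $4\le\rho<16$.

**Remark 3.** Unequal gains $d_{cc'}$ are essential. Appendix C shows that the latency is at least the rank of the matrix $(d_{cc'})$. If its off-diagonal entries were all equal, this rank would be $K$, and no duplexing code would beat time division. The matrix in (5) has rank two, and the beamformers absorb its unequal entries.

### C. Short Blocks With Time-Varying Beamformers

If the beamformers may change in every use, constant latency is possible with logarithmic block length. The next result is a direct adaptation of MatDot codes [13].

**Proposition 6.** *Let Assumption 1 hold, and let $N_{\mathrm T}\ge\Delta$. For $0<\eta<1$ and $q\ge2\eta^{-2}\ln\chi$, there is almost surely a linear single-beam scheme with $n=\lceil8q/(1-\eta)\rceil$.*

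*Proof.* Color $\mathcal G_{\mathbf W}$ properly with $\chi$ colors. Let each color transmit in each use independently with probability $1/2$. For an ordered pair of distinct colors, the number of active uses is binomial with mean $n/4$. By the Chernoff bound, it is below $2q$ with probability at most $e^{-\eta^2n/8}\le\chi^{-2}$. There are fewer than $\chi^2$ such pairs. So some schedule has $|\mathcal S_{ij}|\ge2q$ on all links of $\mathcal G_{\mathbf W}$.

Choose distinct nonzero numbers $\zeta_1,\dots,\zeta_n$. Put $\mathbf g_{j,t}=(\zeta_t^{\,l})_{l=0}^{q-1}$ and $\mathbf h_{i,t}=(\zeta_t^{-l})_{l=0}^{q-1}$. On each link of $\mathcal G_{\mathbf W}$, solve the Vandermonde system

$$\sum_{t\in\mathcal S_{ij}}\gamma_{ij,t}\,\zeta_t^{\,l}=\begin{cases}w_{ij},&l=0,\\0,&0<|l|<q,\end{cases}$$

which has $2q-1$ independent equations. On the other links, set $\gamma_{ij,t}=0$. Then

$$\sum_{t\in\mathcal S_{ij}}\gamma_{ij,t}\mathbf h_{i,t}\mathbf g_{j,t}^{\mathrm T}=w_{ij}\mathbf I_q.$$

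Zero-forcing realizes the gains $\gamma_{ij,t}$ in each use, and a common rescaling meets the power constraint. ∎

We do not claim a useful bound on the noise amplification of this variant.

## VI. Numerical Results

Table II evaluates (1), (2) and (5) for a clique of $K$ devices. Latencies are relative to full-duplex operation. No simulation is involved.

**Table II.** Latency of exact half-duplex aggregation.

| $K$ | Time division [1] | Uncoded, $s_K$ | Optimal, $\rho_K$ | Block size $q$ |
|---|---|---|---|---|
| 3 | 3 | 3 | 3 | 1 |
| 4 | 4 | 4 | 3 | 2 |
| 6 | 6 | 4 | 3.33 | 6 |
| 8 | 8 | 5 | 3.5 | 20 |
| 12 | 12 | 6 | 3.67 | 252 |
| 16 | 16 | 6 | 3.75 | 3,432 |
| 30 | 30 | 7 | 3.87 | 40,116,600 |

Coding is strictly faster than the uncoded schedule for every $K\ge4$. The last two columns also apply to any $K$-colorable network, however many devices it has.

The model trained in [1] has $L=10{,}940$ complex symbols. It accommodates the code for $K\le12$ with less than 3% padding, but it is far too short for $K=30$. For large cliques, the optimal latency is therefore a fundamental limit that only very large models can reach.

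## VII. Conclusions

We determined how much time full-duplex radios save in an exact over-the-air gossip step. The factor is below four on every topology, and four is the best universal constant even with relaying. For one-hop schemes on a clique of $K$ devices, the factor is exactly $4-2/\lceil K/2\rceil$. An exterior-algebra code attains it with fixed beamformers and with the shortest block length possible for a linear single-beam scheme.

We have not determined the optimal one-hop latency of graphs with $\lceil\omega/2\rceil<\lceil\chi/2\rceil$, or the gain from relaying on a given dense graph. It is also open whether single-beam schemes with block length polynomial in $K$ can achieve a constant latency below eight.

## Appendix A: Proof of Lemma 2

We may assume that all combiners have unit norm. For $t\in\mathcal S_{ij}$, define

$$Y_t=\mathbf f_i[t]^{\mathrm H}\big(\mathbf H_{ij}\mathbf s_j[t]+\boldsymbol\nu_i[t]\big),$$

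and let $Y=(Y_t)_{t\in\mathcal S_{ij}}$. Let $Z$ consist of all blocks other than $\mathbf r_j$, together with all combined noise samples other than those appearing in $Y$. Then $Z$ is independent of $\mathbf r_j$.

We first show that $\hat{\mathbf z}_i$ is a function of $(Y,Z)$. For a one-hop scheme, this is immediate from (4). With relaying, compute all signals of the network from $(\mathbf r_j,Y,Z)$, one use at a time. Whenever the link $j\to i$ is active, read its contribution and the accompanying noise from $Y$. In this computation, dependence on the argument $\mathbf r_j$ advances at most one hop per use and never crosses the link $j\to i$. By the girth assumption, every other path from $j$ to $i$ has more than $n$ links. So the observations of device $i$ are computed from $(Y,Z)$ alone.

It follows that

$$\hat{\mathbf r}_j=\frac1{w_{ij}}\Big(\hat{\mathbf z}_i-\sum_{l\in\mathcal M_i\setminus\{j\}}w_{il}\mathbf r_l\Big)$$

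is a function of $(Y,Z)$. Its mean square error is $\varepsilon=\mathbb E\|\hat{\mathbf z}_i-\mathbf z_i\|^2/w_{ij}^2$. Since the Gaussian law maximizes differential entropy for a given second moment,

$$I(\mathbf r_j;Y\mid Z)\ge h(\mathbf r_j)-h(\mathbf r_j-\hat{\mathbf r}_j)\ge q\log(q/\varepsilon). \tag{10}$$

In the other direction, $\mathbf s_j[t]$ is a function of $\mathbf r_j$, $Z$ and the entries of $Y$ before time $t$. The noise in $Y_t$ is independent of these variables. The chain rule therefore gives

$$h(Y\mid\mathbf r_j,Z)=|\mathcal S_{ij}|\log(\pi e\sigma^2).$$

Also, $\mathbb E|Y_t|^2\le\sigma^2+\|\mathbf H_{ij}\|^2P_0$. Hence

$$I(\mathbf r_j;Y\mid Z)\le|\mathcal S_{ij}|\log\Big(1+\frac{\|\mathbf H_{ij}\|^2P_0}{\sigma^2}\Big). \tag{11}$$

Combining (10) and (11) proves (8). If $|\mathcal S_{ij}|<q$, the right side of (8) is not $O(\sigma^2)$. ∎

## Appendix B: Proof of Proposition 4

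Label the clique by $[K]$, and write $P_t=\mathcal P_t\cap[K]$. We show that every subset of one of the two middle sizes occurs among the $P_t$.

*Step 1: Dual bases.* Put $\gamma_{ij,t}=\mathbf f_i[t]^{\mathrm H}\mathbf H_{ij}\mathbf u_j[t]$. For distinct $i,j\in[K]$, correctness without noise means

$$\sum_{t\in\mathcal S_{ij}}\gamma_{ij,t}\,\mathbf h_{i,t}\mathbf g_{j,t}^{\mathrm T}=w_{ij}\mathbf I_q. \tag{12}$$

Comparing ranks gives $|\mathcal S_{ij}|\ge q$. Since the latency is $\rho_K$, both inequalities in (9) are equalities. Thus $|\mathcal S_{ij}|=q$ for all pairs, and $|P_t|\in\{\lfloor K/2\rfloor,\lceil K/2\rceil\}$ for all $t$.

Equation (12) now has the form $\mathbf X\boldsymbol\Gamma\mathbf Y=w_{ij}\mathbf I_q$ with square factors. Here $\mathbf X$ has columns $\mathbf h_{i,t}$, the matrix $\mathbf Y$ has rows $\mathbf g_{j,t}^{\mathrm T}$, and $\boldsymbol\Gamma$ is diagonal. All three are invertible, and $\mathbf Y\mathbf X=w_{ij}\boldsymbol\Gamma^{-1}$. So $\{\mathbf g_{j,t}\}_{t\in\mathcal S_{ij}}$ and $\{\mathbf h_{i,t}\}_{t\in\mathcal S_{ij}}$ are, up to scaling, dual bases for the pairing $\mathbf g^{\mathrm T}\mathbf h$.

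*Step 2: A subspace for each triple.* For distinct $i,j,l\in[K]$, let

$$U(j;i,l)=\operatorname{span}\{\mathbf g_{j,t}:\ j\in P_t,\ i\notin P_t,\ l\notin P_t\}.$$

This definition is symmetric in $i$ and $l$. By Step 1, the annihilator of $U(j;i,l)$ is

$$\operatorname{span}\{\mathbf h_{i,t}:\ j\in P_t,\ l\in P_t,\ i\notin P_t\},$$

which is symmetric in $j$ and $l$. Hence $U(j;i,l)$ depends only on the set $\{i,j,l\}$. Denote it by $U_{\{i,j,l\}}$.

*Step 3: Symmetry of the schedule.* For $j\in S\subseteq[K]$, let $N(S,j)$ be the number of uses with $P_t\cap S=\{j\}$. Take another element $i\in S$. Each $U_{\{i,j,l\}}$ is spanned by a subset of the basis $\{\mathbf g_{j,t}\}_{t\in\mathcal S_{ij}}$. An intersection of such subspaces is spanned by their common basis vectors. Therefore

$$N(S,j)=\dim\bigcap_{l\in S\setminus\{i,j\}}U_{\{i,j,l\}},$$

where an empty intersection means $\mathbb C^q$. The right side is symmetric in $i$ and $j$, so $N(S,j)=N(S,i)$.

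*Step 4: Exchange.* Let $P$ be a set of minimum size among the $P_t$. Take $j\in P$ and $i\notin P$, and put $S=([K]\setminus P)\cup\{j\}$. Then $N(S,i)=N(S,j)\ge1$. So some $P_t$ is contained in $(P\setminus\{j\})\cup\{i\}$, and by minimality it equals this set.

Repeated exchanges reach every subset of size $|P|$. Hence $n\ge\binom K{|P|}=\binom K{\lfloor K/2\rfloor}$. ∎

## Appendix C: Proof of Proposition 5

*Part 1.* Let $\mathbf D=(d_{cc'})$. The block matrix $(\mathbf B_c\mathbf A_{c'})_{c,c'}=\mathbf D\otimes\mathbf I_q$ factors through $\mathbb C^n$. Hence $\operatorname{rank}\mathbf D\le n/q=\rho$, and the row space of $\mathbf D$ has real dimension at most $2\rho$.

Equip this space with the maximum norm, and put $\mu=\kappa^{-1/2}$. By (C2), every row of $\mathbf D$ lies in the unit ball, and $\mu\le1$. Distinct rows $c$ and $c'$ differ in coordinate $c$ by

$$|d_{c'c}-d_{cc}|=|d_{c'c}|\ge\mu.$$

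So the open balls of radius $\mu/2$ around the $K$ rows are disjoint, and they lie in the ball of radius $1+\mu/2$. Comparing volumes gives

$$K\le(1+2/\mu)^{2\rho}\le(3/\mu)^{2\rho}=(9\kappa)^\rho.$$

*Part 2.* Let $K_0=\lceil K^{1/m}\rceil\ge2$. Take the code of Lemma 1 for $K_0$ colors with $k=\lfloor K_0/2\rfloor$, and mark its data by a superscript $0$. Represent the $K$ colors by distinct words $c=(c_1,\dots,c_m)\in[K_0]^m$. Define

$$\mathbf A_c=\frac1{\sqrt m}\begin{bmatrix}\mathbf A^0_{c_1}\otimes\mathbf A^0_{c_1}\\ \vdots\\ \mathbf A^0_{c_m}\otimes\mathbf A^0_{c_m}\end{bmatrix},\qquad \mathbf B_c=\frac1{\sqrt m}\begin{bmatrix}\mathbf B^0_{c_1}\otimes\mathbf B^0_{c_1}&\cdots&\mathbf B^0_{c_m}\otimes\mathbf B^0_{c_m}\end{bmatrix}.$$

In the $l$-th group of uses, color $c$ transmits on $\mathcal T^0_{c_l}\times\mathcal T^0_{c_l}$. Properties (C1) and (C2) follow from those of the base code. Moreover,

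$$\mathbf B_c\mathbf A_{c'}=d_{cc'}\mathbf I,\qquad d_{cc'}=\frac1m\sum_{l=1}^m\big(d^0_{c_lc'_l}\big)^2.$$

The base gains are real, so the terms cannot cancel. Distinct words differ in some position, which gives $d_{cc'}\ge16/(mK_0^4)$. Since $K_0\le2K^{1/m}$,

$$\kappa\le m^2K_0^8/256\le m^2K^{8/m}.$$

The latency is $m\rho_{K_0}^2<16m$, and the length is $m\binom{K_0}{\lfloor K_0/2\rfloor}^2\le m\,4^{K_0}$. ∎
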